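# When Does the Train-Validation Split Pay Off in Meta-Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner can score its prior on held-out examples (the *train-val* method) or on the examples used for adaptation (the *train-train* method). For linear centroid meta-learning, Bai et al. (2021) proved that optimally tuned train-train has the smaller error. Their theorem assumes noiseless linear labels, standard Gaussian inputs, isotropic task parameters, and more tasks than dimensions.

We remove all four assumptions in the same regime, where the dimension $d$ is proportional to the per-task sample size $n$. The tasks need only share a well-conditioned input covariance and satisfy moment conditions. We compute the leading error of both methods and show that **every** train-val estimator is strictly beaten by train-train at an explicit penalty. For noisy linear labels this holds once the number of tasks satisfies $T\gg\log d$. For arbitrary labels it holds when $\log d\ll T\ll n$, and the upper limit is sharp. The reason is that train-train agrees, to leading order, with train-val averaged over all splits.

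## 1 Introduction

Meta-learning uses past tasks to learn a prior from which new tasks can be solved quickly. Most algorithms adapt the prior on one part of each task and evaluate it on the rest. This gives an unbiased objective, but each stage sees only part of the data.

Bai et al. (2021) studied this trade-off when the prior is the centroid of a ridge penalty. They gave a one-dimensional agnostic example in which train-train is inconsistent. They also analyzed a noiseless, isotropic Gaussian model with $d/n\to\gamma$ and $T=\widetilde\Omega(d)$. There the best train-train constant is at most $\max\{1+5\gamma/27,\ 5/27+\gamma\}$, while the best train-val constant is $1+\gamma$. These results suggest that realizability decides the comparison.

> **Question:** In high dimension, does the advantage of train-train depend on a model for the labels?

We show that it does not, until the number of tasks reaches the order of $n$. Our contributions are as follows.

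- For arbitrary labels, the bias of train-train is $O(n^{-1/2})$, and this order is attained (Section 3).
- We find the leading error of both methods for general input covariance, task distribution and labels. The requirement $T\gg d$ becomes $T\gg\log d$ (Section 4.1).
- Our main result is that **train-train dominates train-val at every split ratio and penalty**, in the positive semidefinite order. If the tasks vary, a constant gap remains after optimal tuning (Section 4.2).
- Cross-validation cannot reverse the comparison. Averaging over all splits reproduces train-train, and so does leave-one-out (Section 4.3).

### 1.1 Related work

**Sample splitting in meta-learning.** The centroid model is due to Denevi et al. (2018), and the closest work is Bai et al. (2021). Chen and Chen (2022) allow label noise in a comparison of MAML with Bayesian MAML; their sharp constants assume isotropic Gaussian inputs and isotropic tasks. Konobeev et al. (2021) give lower bounds and a matching weighted estimator in a Gaussian hierarchical model. Saunshi et al. (2021) and Zuo et al. (2023) show that splitting helps when a representation or a neural network is learned. Those are different outer problems from ours.

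**High-dimensional ridge regression.** The link between training and test error underlies generalized cross-validation (Golub et al., 1979; Hastie et al., 2022). Averaging ridge *predictors* over subsamples is known to act as extra regularization (LeJeune et al., 2020; Du et al., 2023), even for arbitrary labels (Patil and Du, 2023). Our matched penalty is the one from that literature. What we add is an analysis of the *gradient of the validation loss*, including its fluctuations, which determine the error of the learned centroid. We use the leave-one-out method in the style of El Karoui et al. (2013). The first expansion in Lemma A.3 is a form of the known sequence model for ridge regression (see Han and Xu, 2023).

## 2 Preliminaries

We draw tasks $p_1,\dots,p_T$ i.i.d. from a distribution $\Pi$, and $n$ i.i.d. examples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ from each task.

**Inner loop.** Given a centroid $w_0$ and a set $S\subseteq[n]$, the solver returns
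$$\mathcal A_\lambda(w_0;S)=\arg\min_w\ \frac1{|S|}\sum_{i\in S}(y_i-x_i^\top w)^2+\lambda\|w-w_0\|^2 .$$

**Outer loop.** Let $|S|=n_1$ and $n_2=n-n_1$. The train-val and train-train losses of a task are
$$\ell^{S}(w_0)=\frac1{2n_2}\sum_{i\notin S}\big(y_i-x_i^\top\mathcal A_\lambda(w_0;S)\big)^2,\qquad \ell^{\rm tt}(w_0)=\frac1{2n}\sum_{i=1}^n\big(y_i-x_i^\top\mathcal A_\lambda(w_0;[n])\big)^2 .$$
The estimators $\hat w^{\rm tv}_{\lambda,n_1}$ and $\hat w^{\rm tt}_\lambda$ minimize the averages of these losses over the $T$ tasks.

**Meta-test time.** Let $L_{\lambda,m}(w_0)$ be half the expected squared prediction error after adapting on $m$ examples of a new task. Let $w_\star(\lambda,m)$ be its minimizer. As in Bai et al., train-val is evaluated with $m=n_1$ and train-train with $m=n$. By independence, $\mathbb E\ell^S=L_{\lambda,n_1}$.

**Assumption A.** For a constant $K\ge1$:

1. $1/K\le d/n\le K$.
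2. Every task has $\mathbb E_{p_t}[xx^\top]=\Sigma$, where $K^{-1}I\preceq\Sigma\preceq KI$. Moreover, $\|x^\top Mx-\operatorname{tr}(M\Sigma)\|_{L^k(p_t)}\le Kk\|M\|_F$ for all matrices $M$ and all $k\ge1$.
3. With $w_t=\Sigma^{-1}\mathbb E_{p_t}[xy]$ and $\bar w=\mathbb Ew_t$, we have $\mathbb E(y-x^\top\bar w)^6\le K$.

This assumption is in force throughout. The moment bound in part 2 is the Hanson–Wright inequality. It holds, for example, when $\Sigma^{-1/2}x$ has independent centered sub-Gaussian coordinates (Vershynin, 2018, Theorem 6.2.1). No model for $y$ given $x$ is assumed. Put
$$\Omega=\operatorname{Cov}(w_t),\qquad \sigma^2=\mathbb E(y-x^\top w_t)^2 .$$
We call the problem *realizable* if all tasks have the same input law and $\mathbb E_{p_t}[y\mid x]=x^\top w_t$. This allows label noise.

**Effective penalty.** Let $\mathrm{df}(\kappa)=\operatorname{tr}\,\Sigma(\Sigma+\kappa I)^{-1}$. Define $\kappa=\kappa(\lambda,m)$ as the unique positive solution of
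$$\lambda/\kappa+\mathrm{df}(\kappa)/m=1. \tag{1}$$
Write $\Lambda=\Sigma+\kappa I$, $H=\Sigma\Lambda^{-2}$, $\tau_k=\operatorname{tr}(\Sigma^2\Lambda^{-k})$, and
$$s_2=\sigma^2+\kappa^2\operatorname{tr}(\Omega\Sigma\Lambda^{-2}),\qquad s_3=\kappa\operatorname{tr}(\Omega\Sigma^2\Lambda^{-3}),\qquad s_4=\operatorname{tr}(\Omega\Sigma^3\Lambda^{-4}).$$
For a sample size $m$, let $\bar m=m-\tau_2$ and $\omega_m=m/\bar m$. Since $\tau_2\le\mathrm{df}(\kappa)$, equation (1) gives $\bar m\ge m\lambda/\kappa$. It also gives $\lambda\le\kappa\le\lambda+\operatorname{tr}\Sigma/m$.

The train-train penalty **matched** to $(\lambda,n_1)$ is
$$\lambda'=\frac{n_1\lambda+n_2\,\kappa(\lambda,n_1)}{n}.$$
By (1), it satisfies $\kappa(\lambda',n)=\kappa(\lambda,n_1)$.

**Conventions.** Hyperparameters are *regular* if $\lambda\in[1/K,K]$ and $n_1,n_2\ge n/K$. The matched penalty is then regular after enlarging $K$. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $K$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|v\|_Q^2=v^\top Qv$. The statement $U=O_P(\eta)$ means that for each $\epsilon>0$ there is $C'=C'(K,\epsilon)$ such that $\mathbb P(\|U\|>C'\eta)\le\epsilon$ whenever $\eta\le1/C'$.

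## 3 The bias of not splitting

We first measure how far the train-train objective is from the right one.

**Theorem 1 (Population minimizers).** Let the hyperparameters be regular, $m\in\{n_1,n\}$, and $n\ge C$.

(a) Both $w_\star(\lambda,m)$ and $\arg\min\mathbb E\ell^{\rm tt}$ lie within $Cn^{-1/2}$ of $\bar w$. They equal $\bar w$ in the realizable case. Furthermore,
$$\min L_{\lambda,m}=\tfrac12\omega_ms_2+O(n^{-1/2}),\qquad \|\nabla^2L_{\lambda,m}-\kappa^2\omega_mH\|=O(n^{-1/2}).$$

(b) There is a task distribution, satisfying parts 2 and 3 of Assumption A with an absolute constant, such that for every regular $\lambda$,
$$\|\arg\min\mathbb E\ell^{\rm tt}-w_\star(\lambda,n)\|\ge cn^{-1/2}.$$
On this distribution, let $n\to\infty$ and $T/n\to\infty$, with any regular hyperparameters for each method. Then the ratio of the train-val estimation error to the train-train estimation error tends to zero in probability.

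**Proof intuition.** Each training residual is a leave-one-out residual times a leverage factor. These factors agree up to $O(n^{-1/2})$, so they nearly just rescale the loss. For (b), we correlate the label with the small fluctuation of the leverage. The proof is in Appendix B.

## 4 Does splitting help before the bias takes over?

The squared bias is $O(1/n)$, while the variance has order $1/T$. We now compare the variances. Define
$$\eta=\sqrt{\frac{\log 2d}{T}}+\frac1{\sqrt n}\quad\text{(realizable case)},\qquad \eta=\sqrt{\frac{\log 2d}{T}}+\sqrt{\frac Tn}\quad\text{(otherwise)}.$$

### 4.1 Exact rates

For train-train, take $\kappa=\kappa(\lambda,n)$ and set $V^{\rm tt}_\lambda=\Sigma^{-1}(pI-2q\Lambda+u\Lambda^2)$, where
$$p=\frac{s_2}{\bar n},\qquad q=\frac{s_3-\tau_3p}{\bar n},\qquad u=\frac{s_4+\tau_4p-2\tau_3q}{\bar n}. \tag{2}$$
For train-val, take $\kappa=\kappa(\lambda,n_1)$ and set $V^{\rm tv}_{\lambda,n_1}=\Sigma^{-1}(p_1I-2q_1\Lambda+u_1\Lambda^2)$, where
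$$\begin{gathered}p_1=\frac{s_2}{\bar n_1},\qquad q_1=\frac{s_3-\tau_3p_1}{\bar n_1}+\frac{p_1}\kappa,\\ u_1=\frac{s_4+\tau_4p_1-2\tau_3q_1}{\bar n_1}+\frac{2q_1}\kappa+\frac{s_2}{\kappa^2}\Big(\frac1{n_2}-\frac1{n_1}\Big).\end{gathered}\tag{3}$$

**Theorem 2 (Concentration of errors).** Let the hyperparameters be regular, and let $Q\succeq0$ with $\|Q\|\le1$. Put $\bar\delta=T^{-1/2}\sum_t(w_t-\bar w)$. Then
$$\begin{aligned}T\|\hat w^{\rm tt}_\lambda-w_\star(\lambda,n)\|_Q^2&=\|\bar\delta\|_Q^2+\operatorname{tr}(QV^{\rm tt}_\lambda)+O_P(\eta),\\ T\|\hat w^{\rm tv}_{\lambda,n_1}-w_\star(\lambda,n_1)\|_Q^2&=\|\bar\delta\|_Q^2+\operatorname{tr}(QV^{\rm tv}_{\lambda,n_1})+O_P(\eta).\end{aligned}$$
The common term $\|\bar\delta\|_Q^2$ has mean $\operatorname{tr}(Q\Omega)$ and variance $O(1/T+\|\Omega\|_F^2)$.

The common term is the rescaled error of an oracle that averages the true $w_t$. The MSE constants are therefore $C^{\rm tt}_\lambda=\operatorname{tr}(\Omega+V^{\rm tt}_\lambda)$ and $C^{\rm tv}_{\lambda,n_1}=\operatorname{tr}(\Omega+V^{\rm tv}_{\lambda,n_1})$.

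### 4.2 Comparison of rates

**Theorem 3 (Train-train dominates train-val).**

(a) For every $\lambda>0$ and $1\le n_1<n$, the matched penalty satisfies
$$V^{\rm tv}_{\lambda,n_1}-V^{\rm tt}_{\lambda'}\ \succeq\ \frac{s_2\,\tau_2}{\kappa^2\,n_1\,\bar n}\ \Sigma^{-1}\Lambda^2 .$$

(b) Suppose $\operatorname{tr}\Omega\ge1/K$. For every $\lambda>0$ and $1\le n_1<n$, there is $\lambda''>0$ with $V^{\rm tt}_{\lambda''}\preceq V^{\rm tv}_{\lambda,n_1}-(c/d)I$. In particular,
$$\inf_{\lambda}C^{\rm tt}_\lambda\ \le\ \inf_{\lambda,n_1}C^{\rm tv}_{\lambda,n_1}-c .$$

**Corollary 4.** Fix $K$, let $(\lambda,n_1)$ be regular, and suppose $\sigma^2+\operatorname{tr}\Omega\ge1/K$. Let $n\to\infty$ and $T/\log d\to\infty$. If the problem is not realizable, suppose also that $T/n\to0$. Then, with probability tending to one,
$$\|\hat w^{\rm tt}_{\lambda'}-w_\star(\lambda',n)\|^2\le\|\hat w^{\rm tv}_{\lambda,n_1}-w_\star(\lambda,n_1)\|^2-c/T,$$
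where both methods are run on the same data. The same inequality holds for the excess test losses.

**Implications.** Theorem 1(b) shows that the condition $T/n\to0$ is sharp in order. Train-train also has the smaller minimal test loss at the matched penalty, by Theorem 1(a) and $\omega_n<\omega_{n_1}$.

For $\Sigma=I$, put $R^2=\operatorname{tr}\Omega$, $\gamma=d/n$ and $v=1/(1+\kappa)$. Then (2) simplifies to
$$C^{\rm tt}_\lambda=\frac{R^2\big[(1-\gamma v)^2+\gamma(1-v)^2\big]+\gamma\sigma^2(1+\gamma v^2)}{(1-\gamma v^2)^3}.$$
Taking $\sigma=0$, $R=\gamma=1$ and $\lambda=1/2$ gives $v=1/2$ and recovers the constant $32/27$ of Bai et al.

Even in their model, Theorem 2 improves the remainder $\widetilde O(\sqrt{d/T}+d^{-1/2})$ to $O_P(\sqrt{\log d/T}+d^{-1/2})$. Our bounds hold at any fixed confidence level. We do not claim their failure probability $Td^{-10}$ under our weaker moment assumptions.

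### 4.3 Cross-validation

Let $\pi$ be a fixed distribution on subsets of $[n]$ of size $n_1$. Let $\hat w^\pi$ minimize the task average of $\sum_S\pi(S)\ell^S$. This covers a single split, $k$-fold cross-validation and repeated splitting.

**Theorem 5 (Splitting adds orthogonal noise).** Let $(\lambda,n_1)$ be regular and let $Q$ be as in Theorem 2.

(a) For every $\pi$,
$$T\|\hat w^\pi-\bar w\|_Q^2=T\|\hat w^{\rm tt}_{\lambda'}-\bar w\|_Q^2+T\|\hat w^\pi-\hat w^{\rm tt}_{\lambda'}\|_Q^2+O_P(\eta).$$

(b) If $\pi$ is uniform, then $T\|\hat w^\pi-\hat w^{\rm tt}_{\lambda'}\|^2=O_P(\eta)$. The same bound holds for leave-one-out cross-validation, with training sets of size $n-1$ and penalty $n\lambda'/(n-1)$.

Thus train-train acts as a Rao–Blackwellization of train-val. It removes the randomness of the split at the cost of one ridge fit per task.

### 4.4 Overview of techniques

**Expanding the gradient.** Up to a scalar and an error of order $n^{-1/2}$, the gradient of either loss at $\bar w$ is $H(w_t-\bar w+\nu_t)$. Here $\nu_t$ is built from weighted sums of nearly uncorrelated per-example terms (Lemmas A.2 and A.3).

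**Three inner products.** The cross-covariance of $\nu_t$ for two methods depends on the methods only through three inner products of their weights (Lemma A.4). These are the same for the pair (split, train-train) as for train-train paired with itself. One linear system therefore yields (2), (3) and Theorem 5.

**Comparing the constants.** The matrix $\Sigma(V^{\rm tv}-V^{\rm tt})$ is a quadratic polynomial in $\Lambda$. We bound it below by completing squares.

## 5 Conclusion

For tasks with a common input covariance and $d\asymp n$, the split removes a squared bias of order at most $1/n$ and adds a variance of order $1/T$. It can pay off only when the problem is not realizable and $T$ is at least of order $n$. Our results do not cover task-dependent covariances or a bounded number of tasks.

## References

- Y. Bai, M. Chen, P. Zhou, T. Zhao, J. D. Lee, S. Kakade, H. Wang, C. Xiong. How important is the train-validation split in meta-learning? ICML, 2021. arXiv:2010.05843.
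- L. Chen, T. Chen. Is Bayesian model-agnostic meta learning better than model-agnostic meta learning, provably? AISTATS, 2022.
- G. Denevi, C. Ciliberto, D. Stamos, M. Pontil. Learning to learn around a common mean. NeurIPS, 2018.
- J.-H. Du, P. Patil, A. K. Kuchibhotla. Subsample ridge ensembles: equivalences and generalized cross-validation. arXiv:2304.13016, 2023.
- N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu. On robust regression with high-dimensional predictors. PNAS, 2013.
- G. Golub, M. Heath, G. Wahba. Generalized cross-validation as a method for choosing a good ridge parameter. Technometrics, 1979.
- Q. Han, X. Xu. The distribution of ridgeless least squares interpolators. arXiv:2307.02044, 2023.
- T. Hastie, A. Montanari, S. Rosset, R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. Annals of Statistics, 2022.
- M. Konobeev, I. Kuzborskij, C. Szepesvári. A distribution-dependent analysis of meta-learning. ICML, 2021.
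- D. LeJeune, H. Javadi, R. Baraniuk. The implicit regularization of ordinary least squares ensembles. AISTATS, 2020.
- P. Patil, J.-H. Du. Generalized equivalences between subsampling and ridge regularization. arXiv:2305.18496, 2023.
- N. Saunshi, A. Gupta, W. Hu. A representation learning perspective on the importance of train-validation splitting in meta-learning. ICML, 2021.
- J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. High Dimensional Probability VII, 2016.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- X. Zuo, Z. Chen, H. Yao, Y. Cao, Q. Gu. Understanding train-validation split in meta-learning with neural networks. ICLR, 2023.

## A Leave-one-out lemmas

Hyperparameters are regular throughout this appendix. Sections A.1–A.3 treat one fixed task. Section A.4 averages over tasks.

### A.1 Closed forms and stability

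Write $e=y-x^\top\bar w=x^\top\delta+\xi$, where $\delta=\Sigma^{-1}\mathbb E[xe]=w_t-\bar w$ and $\mathbb E[x\xi]=0$. Lemmas A.1–A.3 hold for *any* label variable $e$ with $Y=\|e\|_{L^6}<\infty$. We state them for $Y\le1$. In general, bounds on expressions linear or quadratic in the labels are multiplied by $Y$ or $Y^2$.

For $U$ linear in the labels, $U\prec\epsilon$ means that $\|U\|$ has $L^k$ norm at most $C_k\epsilon$ for every $k<6$. For $U$ not involving the labels, we require this for every finite $k$. By Hölder's inequality, such bounds multiply when at most one factor involves the labels. We write $U\approx U'$ if $U-U'\prec n^{-1/2}$.

Let $\hat\Sigma=n^{-1}\sum_ix_ix_i^\top$. Taking $M=vv^\top$ in Assumption A shows that $x$ is sub-Gaussian. We use three facts.

- **(F1)** $\mathbb P(\|\hat\Sigma\|>C(1+s/n))\le2e^{-s}$ for $s\ge0$. This is Vershynin (2018, Theorem 4.6.1), applied after multiplying the $x_i$ by independent signs. Hence $\hat\Sigma\prec1$ and $x_i\prec\sqrt n$.
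- **(F2)** If $v\prec\epsilon$ is independent of $x_i$, then $x_i^\top v\prec\epsilon$. If a label-free matrix $M\prec1$ is independent of $x_i$, then $x_i^\top Mx_i-\operatorname{tr}(M\Sigma)\prec\sqrt n$.
- **(F3)** If scalars $c_i\prec\epsilon$ uniformly in $i$, then $n^{-1}\sum_ic_ix_i\prec\epsilon$. Indeed, its norm is at most $\|\hat\Sigma\|^{1/2}(n^{-1}\sum_ic_i^2)^{1/2}$.

A *scheme* is either a split $S$, or train-train with $S=[n]$. Let $\lambda$ denote the scheme's own penalty, $m=|S|$ and $\omega=\omega_m$. The training weights are $\alpha_i=\mathbf 1\{i\in S\}/m$. The remaining notation depends on the scheme:

| | evaluation weights $\chi_i$ | matrix $D$ | normalizer $\Gamma$ |
|---|---|---|---|
| split | $\mathbf 1\{i\notin S\}/n_2$ | $\sum_i\chi_ix_ix_i^\top$ | $\kappa^2\omega$ |
| train-train | $1/n$ | $-\lambda I$ | $\lambda^2\omega$ |

Define
$$G=\Big(\sum_i\alpha_ix_ix_i^\top+\lambda I\Big)^{-1},\quad \theta=G\sum_i\alpha_ix_ie_i,\quad h=\sum_i\chi_ix_i(e_i-x_i^\top\theta),\quad \phi=Gh,\quad \psi=\frac{\lambda\phi}\Gamma .$$
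For train-train, $h=\lambda\theta$. Since $\mathcal A_\lambda(w_0;S)=\bar w+\theta+\lambda G(w_0-\bar w)$, the loss $\ell$ of the scheme satisfies
$$\nabla\ell(\bar w)=-\Gamma\psi,\qquad \nabla^2\ell=\lambda^2G\Big(\sum_i\chi_ix_ix_i^\top\Big)G. \tag{4}$$

A superscript $(i)$ or $(ij)$ means that those examples are replaced by $(0,0)$, with the weights unchanged. Put $r_i=e_i-x_i^\top\theta^{(i)}$. Call a vector statistic $F$ *stable* if $F\prec1$, $F\approx F^{(i)}$ and $F^{(i)}\approx F^{(ij)}$, uniformly in $i\ne j$.

**Lemma A.1.** The statistics $\theta$ and $\psi$ are stable. For $i\in S$,
$$e_i-x_i^\top\theta=a_ir_i,\qquad x_i^\top\phi=a_i\,x_i^\top\phi^{(i)}-b_ir_i, \tag{5}$$
where $a_i=(1+\alpha_ix_i^\top G^{(i)}x_i)^{-1}$ and $b_i=\alpha_ix_i^\top GDGx_i$.

*Proof.* Let $i\in S$. The Sherman–Morrison formula gives $Gx_i=a_iG^{(i)}x_i$ and $1-\alpha_ix_i^\top Gx_i=a_i$. In both schemes, $h-h^{(i)}=-D(\theta-\theta^{(i)})$. Subtracting the linear equations with and without example $i$ gives
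$$\theta-\theta^{(i)}=\alpha_iGx_ir_i,\qquad \phi-\phi^{(i)}=-\alpha_i\big(GDGx_i\,r_i+Gx_i\,x_i^\top\phi^{(i)}\big).$$
These identities imply (5). For $i\notin S$, we have $\theta=\theta^{(i)}$ and $\phi-\phi^{(i)}=\chi_iGx_ir_i$.

By $\|G\|\le1/\lambda$, (F1) and (F3), we have $\theta,\phi\prec1$, with or without deletions. By (F2), $r_i\prec1$ and $x_i^\top\phi^{(i)}\prec1$. Each difference above is therefore $\prec n^{-1}\sqrt n$. The same argument applies after another example has been deleted. ∎

### A.2 Covariances of noise sums

A *residual* is a family $f_i=\iota\xi_i+x_i^\top F^{(i)}$ with $\iota\in\{0,1\}$ and $F$ stable. We need two of them: $r$, which has $\iota=1$ and $F=\delta-\theta$, and $z_i=x_i^\top\psi^{(i)}$. For any deterministic weights $\alpha$ with entries $O(1/n)$, define
$$N_\alpha[f]=\sum_i\alpha_i\zeta_i,\qquad \zeta_i=x_if_i-\Sigma F^{(i)} .$$
Each $\zeta_i$ has mean zero given the other examples. By (F3), $N_\alpha[f]\prec1$.

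**Lemma A.2.** For residuals $f,f'$, weights $\alpha,\alpha'$, and any fixed matrix $Q$ with $\|Q\|\le C$,
$$\mathbb E\,N_\alpha[f]^\top QN_{\alpha'}[f']\approx\langle\alpha,\alpha'\rangle\operatorname{tr}(Q\Sigma)\,\big(\iota\iota'\,\mathbb E\xi^2+\mathbb EF^\top\Sigma F'\big).$$
Also, $\mathbb E(v^\top N_\alpha[f])^2\le C/n$ for every fixed unit vector $v$.

*Proof.* By (F2) and stability, the diagonal terms satisfy
$$\mathbb E\zeta_i^\top Q\zeta_i'=\mathbb E[f_if_i'\,x_i^\top Qx_i]+O(1)=\operatorname{tr}(Q\Sigma)\big(\iota\iota'\,\mathbb E\xi^2+\mathbb EF^\top\Sigma F'\big)+O(\sqrt n).$$
Their total weight is $O(1/n)$, so they give the stated main term.

For $i\ne j$, put $\Delta=F^{(i)}-F^{(ij)}$ and $\Delta'=F'^{(j)}-F'^{(ij)}$. Then $\zeta_i=\zeta_i^{(j)}+(x_ix_i^\top-\Sigma)\Delta$. The first summand does not involve example $j$, so its product with $\zeta_j'$ has mean zero. The second summand is centered in example $i$, so its product with $\zeta_j'^{(i)}$ has mean zero. Hence
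$$\mathbb E\zeta_i^\top Q\zeta_j'=\mathbb E\big[\Delta^\top(x_ix_i^\top-\Sigma)Q(x_jx_j^\top-\Sigma)\Delta'\big].$$
By stability and (F2), each of $\Delta$, $\Delta'$, $x_i^\top\Delta$ and $x_j^\top\Delta'$ is $\prec n^{-1/2}$. Each of $x_i$, $x_j$ and $x_i^\top Qx_j$ is $\prec\sqrt n$. All four terms of the product therefore have expectation $O(n^{-1/2})$. The off-diagonal weights sum to $O(1)$ in absolute value, which proves the first claim.

For $Q=vv^\top$, use $v^\top x_i\prec1$. The diagonal terms are then $O(1)$ and the off-diagonal terms are $O(1/n)$. ∎

### A.3 Expansion of the gradient

For a scheme, define
$$\beta=\frac{\alpha-\chi}{\kappa\omega},\qquad N=N_\alpha[r],\qquad Z=N_\beta[r]+N_\alpha[z],\qquad \nu=\Sigma^{-1}(N-\Lambda Z).$$
Note that $\sum_i\beta_i=0$, and that $\beta=0$ for train-train.

**Lemma A.3.** We have $a_i\approx\lambda/\kappa$ for $i\in S$, and
$$\theta\approx\Lambda^{-1}(\Sigma\delta+N),\qquad \psi\approx\Lambda^{-1}(\theta-Z)\approx H(\delta+\nu).$$

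*Proof.* **Step 1: concentration of $a_i$ and $b_i$.** Let $\bar D=\mathbb ED$. Deleting an example changes $G$ by a matrix of rank at most one and norm at most $1/\lambda$. It therefore changes $\operatorname{tr}(\Sigma G)$ and $\operatorname{tr}(\Sigma G\bar DG)$ by $O(1)$. By the bounded differences inequality, both traces deviate from their means by $\prec\sqrt n$. With (F2), this gives
$$a_i\approx a^\circ:=\big(1+\mathbb E\operatorname{tr}(\Sigma G)/m\big)^{-1},\qquad \alpha_ix_i^\top G\bar DGx_i\approx b^\circ:=(a^\circ)^2\,\mathbb E\operatorname{tr}(\Sigma G\bar DG)/m .$$
Likewise, $b_i\approx(a^\circ)^2\operatorname{tr}(DG^{(i)}\Sigma G^{(i)})/m$. For a split, applying (F2) to each validation input lets us replace $D$ by $\bar D$ here. Thus $b_i\approx b^\circ$ in both schemes. Neither $a^\circ$ nor $b^\circ$ depends on the labels.

**Step 2: expansion of $\theta$.** The normal equations and (5) give $\lambda\theta=\sum_i\alpha_ia_ix_ir_i$. Put $\kappa^\circ=\lambda/a^\circ$. By (F3) and stability,
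$$\kappa^\circ\theta\approx\sum_i\alpha_ix_ir_i\approx\Sigma(\delta-\theta)+N. \tag{6}$$

To identify $\kappa^\circ$, apply (6) to the labels $e=x^\top v$ with $\|v\|=1$. For these, $\delta=v$ and $\theta=(I-\lambda G)v$. Taking expectations gives $\lambda\mathbb EG\approx\kappa^\circ(\Sigma+\kappa^\circ I)^{-1}$ in operator norm. Hence
$$\kappa^\circ=\lambda+\lambda\,\mathbb E\operatorname{tr}(\Sigma G)/m\approx\lambda+\kappa^\circ\,\mathrm{df}(\kappa^\circ)/m .$$
Both $\kappa$ and $\kappa^\circ$ lie in $[\lambda,C]$, where the left side of (1) has slope at most $-c$. Therefore $\kappa^\circ\approx\kappa$. This proves the claims on $a_i$ and $\theta$.

**Step 3: the value of $b^\circ$.** Take the labels to be random signs independent of the inputs, so that $\delta=0$. Then $\mathbb E\theta^\top\bar D\theta=\sum_i\alpha_i^2\,\mathbb Ex_i^\top G\bar DGx_i\approx b^\circ$. Step 2 and Lemma A.2 give
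$$\mathbb E\theta^\top Q\theta\approx m^{-1}\operatorname{tr}(Q\Sigma\Lambda^{-2})\,(1+\mathbb E\theta^\top\Sigma\theta).$$
The choice $Q=\Sigma$ yields $1+\mathbb E\theta^\top\Sigma\theta\approx\omega$. The choice $Q=\bar D$ then yields $b^\circ\approx\operatorname{tr}(\bar D\Sigma\Lambda^{-2})/\bar m$.

**Step 4: expansion of $\psi$.** Return to general labels. Insert (5) into $h=\lambda\phi+\sum_i\alpha_ix_ix_i^\top\phi$. Using (F3), stability and (6), we obtain
$$\frac\Gamma\kappa\big(\Lambda\psi+N_\alpha[z]\big)\approx h+\kappa b^\circ\theta. \tag{7}$$

For train-train, use $\tau_2+\kappa\operatorname{tr}(\Sigma\Lambda^{-2})=\mathrm{df}(\kappa)$ and (1). The right side of (7) is
$$\approx\lambda\,\frac{n-\mathrm{df}(\kappa)}{\bar n}\,\theta=\frac{\lambda^2\omega}\kappa\,\theta .$$

For a split, $b^\circ\approx\omega-1$. By (6), $h=\Sigma(\delta-\theta)+N_\chi[r]\approx\kappa\theta-N_{\alpha-\chi}[r]$. The right side of (7) is then $\approx\kappa\omega(\theta-N_\beta[r])$.

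In both cases the right side is $\approx(\Gamma/\kappa)(\theta-N_\beta[r])$. Thus $\Lambda\psi\approx\theta-Z$. Substituting the expansion of $\theta$ gives $\psi\approx H(\delta+\nu)$. ∎

### A.4 Moments over tasks

Expectations now include the draw of the task. The earlier error bounds can be averaged because $\mathbb EY^6\le K$.

Consider two schemes run on the same data with the same $\kappa$. If both are splits, assume they have the same size. Primes denote the second scheme. Put
$$\mu_0=\langle\alpha,\alpha'\rangle,\qquad \mu_1=\langle\alpha,\beta'\rangle=\langle\beta,\alpha'\rangle,\qquad \mu_2=\langle\beta,\beta'\rangle .$$
For two splits, the two expressions for $\mu_1$ agree because $|S\setminus S'|=|S'\setminus S|$. If either scheme is train-train, then
$$\mu=(1/n,\,0,\,0). \tag{8}$$

**Lemma A.4.** For fixed $Q$ with $\|Q\|\le C$, we have $\mathbb E\nu^\top Q\nu'\approx\operatorname{tr}(QV(\mu))$. Here $V(\mu)=\Sigma^{-1}(pI-2q\Lambda+u\Lambda^2)$, where $(p,q,u)$ solves
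$$\begin{aligned}p&=\mu_0M_0,& M_0&=s_2+\tau_2p,\\ q&=\mu_1M_0+\mu_0M_1,& M_1&=s_3-\tau_3p+\tau_2q,\\ u&=\mu_2M_0+2\mu_1M_1+\mu_0M_2,\quad& M_2&=s_4+\tau_4p-2\tau_3q+\tau_2u .\end{aligned}\tag{9}$$
For a scheme paired with itself, $V(\mu)$ equals $V^{\rm tt}$ or $V^{\rm tv}$, and $\sigma^2+\mathbb E\|\delta-\theta\|_\Sigma^2\approx\omega s_2$.

*Proof.* Define the actual moments
$$m_0=\sigma^2+\mathbb E(\delta-\theta)^\top\Sigma(\delta-\theta'),\quad m_1=\mathbb E(\delta-\theta)^\top\Sigma\psi',\quad m_1'=\mathbb E\psi^\top\Sigma(\delta-\theta'),\quad m_2=\mathbb E\psi^\top\Sigma\psi' .$$
By Lemma A.2, the expectations of $N^\top QN'$, $N^\top QZ'$, $Z^\top QN'$ and $Z^\top QZ'$ are, up to $O(n^{-1/2})$, equal to $\operatorname{tr}(Q\Sigma)$ times
$$\tilde p=\mu_0m_0,\quad \tilde q=\mu_1m_0+\mu_0m_1,\quad \tilde q'=\mu_1m_0+\mu_0m_1',\quad \tilde u=\mu_2m_0+\mu_1(m_1+m_1')+\mu_0m_2,$$
respectively.

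Lemma A.3 gives $\delta-\theta\approx\Lambda^{-1}(\kappa\delta-N)$ and $\psi\approx\Lambda^{-2}(\Sigma\delta+N)-\Lambda^{-1}Z$. The noise sums are centered given the task, so their cross terms with $\delta$ vanish. Therefore
$$m_0\approx s_2+\tau_2\tilde p,\qquad m_1\approx s_3-\tau_3\tilde p+\tau_2\tilde q,\qquad m_2\approx s_4+\tau_4\tilde p-\tau_3(\tilde q+\tilde q')+\tau_2\tilde u,$$
and $m_1'$ satisfies the equation for $m_1$ with $\tilde q'$ in place of $\tilde q$.

This is a triangular linear system in $(m_0,m_1,m_1',m_2)$ with bounded coefficients. Its diagonal entries are $1-\mu_0\tau_2\ge\bar m/m\ge c$. Hence $(m_0,m_1,m_1',m_2)\approx(M_0,M_1,M_1,M_2)$. Expanding $\nu^\top Q\nu'$ proves the first claim.

For a scheme paired with itself, $\mu_0=1/m$ and $M_0=\omega s_2$. For train-train, (8) turns (9) into (2). For a split, put $g=\bar n_1/(\kappa n_1)$. Then $\mu=(1/n_1,\ g/n_1,\ g^2(1/n_1+1/n_2))$. The left column of (9) gives
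$$M_0=n_1p,\qquad M_1=n_1(q-gp),\qquad M_2=n_1u-2gn_1q-g^2n_1p\,(n_1/n_2-1).$$
Equating these with the right column gives (3). ∎

**Lemma A.5.** Let $\hat H=(\Gamma T)^{-1}\sum_t\nabla^2\ell_t$.

(a) $\|\mathbb E\psi\|\le Cn^{-1/2}$, and $\mathbb E\psi=0$ in the realizable case.

(b) $\|\mathbb E\hat H-H\|\le Cn^{-1/2}$. If $T\ge\log2d$, then $\mathbb E\|\hat H-\mathbb E\hat H\|\le C\sqrt{\log(2d)/T}$.

*Proof.* (a) The bound follows from Lemma A.3, since $\mathbb E\delta=\mathbb E\nu=0$. Next, $\Gamma\psi$ equals $(\nabla^2\ell)\delta$ plus a linear combination of the $\xi_i$ whose coefficients depend only on the inputs. In the realizable case the inputs are independent of $\delta$, and each $\xi_i$ is centered given the inputs and the task. Both terms then have mean zero.

(b) For the labels $e=x^\top v$, we have $\Gamma\psi=(\nabla^2\ell)v$. Lemma A.3 gives $\mathbb E\psi\approx Hv$, uniformly over unit vectors $v$. This proves the first bound.

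For independent centered symmetric $d\times d$ matrices $W_t$, the main theorem of Tropp (2016) gives
$$\mathbb E\Big\|\sum_tW_t\Big\|\le C\sqrt{\log 2d}\ \Big\|\sum_t\mathbb EW_t^2\Big\|^{1/2}+C\log(2d)\,\Big(\mathbb E\max_t\|W_t\|^2\Big)^{1/2}.$$
We use only the bound $\|\nabla^2\ell_t\|\le C(1+\|\hat\Sigma_t\|)^2$, which follows from (4). With (F1), it yields
$$\mathbb E\|\hat H-\mathbb E\hat H\|\le C\sqrt{\frac{\log2d}T}+C\,\frac{\log 2d}T\Big(1+\frac{\log T}n\Big)^2\le C\sqrt{\frac{\log2d}T}.\qquad∎$$

## B Proof of Theorem 1

### B.1 Proof of part (a)

By (4) and Lemma A.5, the expected loss of any scheme has gradient $O(n^{-1/2})$ at $\bar w$. This gradient vanishes in the realizable case. The Hessian is $\Gamma H+O(n^{-1/2})\succeq cI$. This locates the minimizer as claimed.

The test loss $L_{\lambda,m}$ is the expected loss of a split with $m$ training examples and $n$ fresh validation examples. The preceding argument, with total sample size $m+n$, applies to it with $\Gamma=\kappa^2\omega_m$. Finally, Lemma A.4 gives $2L_{\lambda,m}(\bar w)=\sigma^2+\mathbb E\|\delta-\theta\|_\Sigma^2\approx\omega_ms_2$, and $L_{\lambda,m}(\bar w)-\min L_{\lambda,m}=O(1/n)$. ∎

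### B.2 Proof of part (b)

**Construction.** Let $d\ge4$ and fix a unit vector $v$. All tasks have the following law. Draw $g\sim\mathcal N(0,I_d)$ and an independent random sign $\varsigma$, and set
$$\varrho=1+\varsigma/\sqrt d,\qquad x=\sqrt\varrho\,g,\qquad y=\varsigma\,g^\top v/\sqrt\varrho .$$
Then $\Sigma=I$, $w_t=0$, and $\mathbb Ey^6$ is bounded. The Hanson–Wright condition follows from the Gaussian case, because
$$x^\top Mx-\operatorname{tr}M=\varrho(g^\top Mg-\operatorname{tr}M)+(\varrho-1)\operatorname{tr}M,\qquad |\operatorname{tr}M|\le\sqrt d\,\|M\|_F .$$

**The two minimizers.** By (4) and $2L_{\lambda,n}(w_0)=\sigma^2+\mathbb E\|\theta+\lambda Gw_0\|^2$,
$$\arg\min\mathbb E\ell^{\rm tt}=(\mathbb E\,G\hat\Sigma G)^{-1}\mathbb E[G\theta],\qquad w_\star(\lambda,n)=-(\lambda\mathbb EG^2)^{-1}\mathbb E[G\theta].$$
By rotation invariance, both matrices being inverted are positive multiples of $I$ with norm at most $C$. So the minimizers point in opposite directions, as in the one-dimensional example of Bai et al. Their distance is at least $c\|\mathbb E[G\theta]\|$.

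Index the examples by subscripts. Put $A=g_1^\top G^{(1)}g_1/n$ and $B=g_1^\top(G^{(1)})^2g_1/n$, which are independent of $\varsigma_1$. Exchangeability, rotation invariance and Sherman–Morrison give
$$\mathbb E[G\theta]=\mathbb E[\varsigma_1G^2g_1g_1^\top]\,v=\frac nd\,\mathbb E\Big[\frac{\varsigma_1B}{(1+\varrho_1A)^2}\Big]v .$$
Average over $\varsigma_1$ and apply the mean value theorem. The last expectation has absolute value at least $2d^{-1/2}\,\mathbb E[AB/(1+2A)^3]$.

With probability at least $1/2$, we have $\|\hat\Sigma\|\le C$ and $d/C\le\|g_1\|^2\le Cd$. On this event $A,B\in[c,C]$. This proves the lower bound $cn^{-1/2}$.

**The estimators.** At its own population minimizer, each loss has a centered gradient with bounded second moment. By Lemma A.5, $\hat H\succeq cI$ with probability tending to one. Each estimator is therefore within $O_P(T^{-1/2})$ of its population minimizer. For train-val, that minimizer is $w_\star(\lambda,n_1)$. The claim follows because $T^{-1/2}=o(n^{-1/2})$. ∎

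## C Proof of Theorem 2

**Linearization.** Put $\epsilon_t=H^{-1}\psi_t-\delta_t-\nu_t$. These vectors are i.i.d., with $\mathbb E\|\epsilon_t\|^2\le C/n$ by Lemma A.3. They are centered in the realizable case by Lemma A.5. In either case, $T^{-1/2}\sum_t\epsilon_t=O_P(\eta)$.

Let $\bar\nu=T^{-1/2}\sum_t\nu_t$. Both $\bar\delta$ and $\bar\nu$ have bounded second moments. We have $\hat w-\bar w=\hat H^{-1}T^{-1}\sum_t\psi_t$, where $\hat H=H+O_P(\eta)$ and $H\succeq cI$. Hence
$$\sqrt T(\hat w-\bar w)=\bar\delta+\bar\nu+O_P(\eta). \tag{10}$$

**Concentration.** Condition on the tasks. The $\nu_t$ are then independent and centered, so Lemma A.2 gives
$$\mathbb E\big[(\bar\delta^\top Q\bar\nu)^2\,\big|\,\text{tasks}\big]\le\frac Cn\|\bar\delta\|^2\cdot\frac1T\sum_tY_t^2 .$$
Thus $\bar\delta^\top Q\bar\nu=O_P(\eta)$.

For two schemes as in Lemma A.4, write
$$\bar\nu^\top Q\bar\nu'=\frac1T\sum_t\nu_t^\top Q\nu_t'+\frac1T\sum_{s\ne t}\nu_s^\top Q\nu_t' .$$
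The first term has variance $O(1/T)$, since $\mathbb E\|\nu_t\|^4\le C$. In the second, summands indexed by different unordered pairs are uncorrelated. Each is centered and has second moment $O(1/n)$ by Lemma A.2. Combining these bounds with (10),
$$T(\hat w-\bar w)^\top Q(\hat w'-\bar w)=\|\bar\delta\|_Q^2+\mathbb E\nu^\top Q\nu'+O_P(\eta). \tag{11}$$

**Conclusion.** Take the two schemes equal and apply Lemma A.4. By Theorem 1(a), $\sqrt T\|w_\star-\bar w\|\le C\eta$, so we may replace $\bar w$ by $w_\star$ on the left of (11).

The same decomposition applies to $\|\bar\delta\|_Q^2$. Its diagonal part has mean $\operatorname{tr}(Q\Omega)$ and variance $O(1/T)$. Its off-diagonal part is centered, with variance at most $2\operatorname{tr}((Q\Omega)^2)\le2\|\Omega\|_F^2$. ∎

## D Proofs of Theorem 3 and Corollary 4

### D.1 Proof of part (a)

If $s_2=0$, then $\sigma=0$ and $\Omega=0$, and both sides vanish. Suppose $s_2>0$. The two methods share $\kappa$. Put
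$$a=1/\bar n_1,\qquad b=1/\bar n,\qquad \Delta=a-b=n_2ab,\qquad J=a+b .$$
Subtracting (2) from (3) gives
$$\begin{aligned}p_1-p&=s_2\Delta,\\ q_1-q&=s_2a/\kappa+\Delta(s_3-s_2\tau_3J),\\ u_1-u&=\frac{s_2}{\kappa^2}\Big(\frac1{n_2}-\frac1{n_1}+2a\Big)+\frac{2as_3-4s_2\tau_3a^2}\kappa\\&\quad+\Delta\big[s_4+s_2\tau_4J-2s_3\tau_3J+2s_2\tau_3^2(a^2+ab+b^2)\big].\end{aligned}$$
Completing the square in each eigenvalue of $\Lambda$ yields
$$V^{\rm tv}_{\lambda,n_1}-V^{\rm tt}_{\lambda'}\succeq\Xi\,\Sigma^{-1}\Lambda^2,\qquad \Xi:=(u_1-u)-\frac{(q_1-q)^2}{p_1-p}.$$
Using $a^2/\Delta=1/n_2+a$ and $a-1/n_1=\tau_2a/n_1$, we find
$$\Xi=\frac{s_2\tau_2a}{\kappa^2n_1}-\frac{2s_2\tau_3a\Delta}\kappa+\Delta\Big(s_4-\frac{s_3^2}{s_2}\Big)+s_2\Delta\big[\tau_4J+\tau_3^2(a^2+b^2)\big].$$

Cauchy–Schwarz gives $s_3^2\le s_2s_4$ and $\tau_3^2\le\tau_2\tau_4$. The third term is thus nonnegative, and the last bracket is at least $\tau_3^2(a/\tau_2+a^2)=\tau_3^2a^2n_1/\tau_2$. Writing $a=b+\Delta$ in the first term, we conclude that
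$$\Xi\ge\frac{s_2\tau_2b}{\kappa^2n_1}+\frac{s_2\Delta\tau_2}{n_1}\Big(\frac1\kappa-\frac{\tau_3an_1}{\tau_2}\Big)^2\ge\frac{s_2\tau_2}{\kappa^2n_1\bar n}.\qquad∎$$

### D.2 Proof of part (b)

The bound in (a) vanishes as $\kappa\to\infty$. We show that a very large $\kappa$ is itself suboptimal for train-train.

Write $V^{\rm tt}[\kappa]$ for the matrix defined by (2). Any $\kappa$ with $\mathrm{df}(\kappa)<n$ corresponds to a positive penalty, by (1). Put $\vartheta=\operatorname{tr}(\Omega\Sigma^2)\ge K^{-3}$ and $\rho=\sigma^2+\operatorname{tr}(\Omega\Sigma)\le K$. For $\kappa\ge C$,
$$s_2=\rho-2\vartheta/\kappa+O(\kappa^{-2}),\quad s_3=\vartheta/\kappa^2+O(\kappa^{-3}),\quad s_4=O(\kappa^{-4}),\quad \tau_k=O(n\kappa^{-k}).$$
So $np=s_2+O(\kappa^{-2})$, $nq=\vartheta/\kappa^2+O(\kappa^{-3})$ and $nu=O(\kappa^{-4})$. It follows that
$$n\Sigma V^{\rm tt}[\kappa]=(\rho-4\vartheta/\kappa)I+O(\kappa^{-2}).$$
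Choose $\kappa_1$, depending only on $K$, so that for all $\kappa\ge\kappa_1$ we have $\mathrm{df}(\kappa)<n$ and the remainder has norm at most $\vartheta/\kappa$. Now let $\kappa=\kappa(\lambda,n_1)$.

**Case 1: $\kappa\ge5\kappa_1$.** Then
$$n\Sigma\big(V^{\rm tt}[\kappa]-V^{\rm tt}[\kappa_1]\big)\succeq(3\vartheta/\kappa_1-5\vartheta/\kappa)I\succeq(2\vartheta/\kappa_1)I .$$
All these matrices commute with $\Sigma$, and $V^{\rm tv}_{\lambda,n_1}\succeq V^{\rm tt}[\kappa]$ by (a). Take $\lambda''$ to be the penalty corresponding to $\kappa_1$.

**Case 2: $\kappa<5\kappa_1$.** Then $\tau_2\ge d/(1+5K\kappa_1)^2$. The condition number of $\Lambda$ is at most $K^2$, so
$$s_2\Lambda^2/\kappa^2\succeq\operatorname{tr}(\Omega\Sigma\Lambda^{-2})\,\Lambda^2\succeq K^{-4}\operatorname{tr}(\Omega\Sigma)\,I\succeq K^{-6}I .$$
Since $n_1\bar n\le n^2$, the bound in (a) is at least $(c/d)I$. Take $\lambda''=\lambda'$.

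Taking traces proves the statement about the infima. ∎

### D.3 Proof of Corollary 4

The hypotheses give $\eta\to0$, $s_2\ge c$ and $\tau_2\ge cd$. Theorem 3(a) therefore gives $V^{\rm tv}_{\lambda,n_1}-V^{\rm tt}_{\lambda'}\succeq(c/d)I$. Subtract the two expansions in Theorem 2. The term $\|\bar\delta\|_Q^2$ cancels, and $Q=I$ gives the first claim.

By Theorem 1(a), each excess test loss equals $\tfrac12\kappa^2\omega_m\|\hat w-w_\star\|_H^2\,(1+O(n^{-1/2}))$. The second claim follows by taking $Q=H/\|H\|$ and using $\omega_n\le\omega_{n_1}$. ∎

## E Proof of Theorem 5

**Part (a).** All splits of size $n_1$ have the same $\Gamma$ and $H$. By the triangle inequality, the bounds used in Lemma A.5 and Appendix C also hold for the averaged loss, with $\nu^\pi=\sum_S\pi(S)\nu^S$. So (11) holds with $\hat w^\pi$ as either estimator.

By (8) and Lemma A.4, both $\mathbb E(\nu^S)^\top Q\nu^{\rm tt}$ and $\mathbb E(\nu^{\rm tt})^\top Q\nu^{\rm tt}$ are $\approx\operatorname{tr}(QV^{\rm tt}_{\lambda'})$. Applying (11) twice gives
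$$T(\hat w^\pi-\hat w^{\rm tt}_{\lambda'})^\top Q(\hat w^{\rm tt}_{\lambda'}-\bar w)=O_P(\eta),$$
which is equivalent to the claim.

**Part (b), all splits.** Let $S,S'$ be independent uniform splits. The averages of $\alpha$ and $\beta$ are $(1/n,\dots,1/n)$ and $0$. Hence $\mu(S,S')$ has mean $(1/n,0,0)$.

The vector $n\mu$ is an affine function of $|S\cap S'|/n$ with bounded coefficients. This ratio has variance at most $1/n$, since $|S\cap S'|$ is hypergeometric. Solving (9) divides only by $1-\mu_0\tau_2\ge c$, so $\operatorname{tr}V(\mu)$ is $C$-Lipschitz in $n\mu$ on the convex hull of its possible values. Lemma A.4 then gives $\mathbb E\|\nu^\pi\|^2\approx\operatorname{tr}V^{\rm tt}_{\lambda'}$. The claim follows from (11) and part (a).

**Part (b), leave-one-out.** Consider train-train with penalty $\lambda'$. The leave-one-out fits with the stated penalty are exactly the fits with one example replaced by zero. By (5), which holds for any labels, the $i$-th leave-one-out residual is $1/a_i$ times the training residual, for every $w_0$.

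Multiply the leave-one-out loss by $(\lambda'/\kappa)^2$, which does not change its minimizer. The result is the train-train loss with example $i$ reweighted by $(\lambda'/(\kappa a_i))^2$. Since $1/a_i\le1+\|\hat\Sigma\|/\lambda'$, Lemma A.3 shows that these weights are $\approx1$. They depend only on the inputs.

By (F3), the normalized negative gradient at $\bar w$ is therefore $\approx\psi^{\rm tt}\approx H(\delta+\nu^{\rm tt})$, for any labels. The Hessian has norm at most $C(1+\|\hat\Sigma\|)^2$. The proofs of Lemma A.5 and (10) now apply unchanged, with $\nu=\nu^{\rm tt}$. Subtracting the two instances of (10) completes the proof. ∎
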